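\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SMP}{\mathrm{SMP}}
\newcommand{\GPI}{\mathrm{GPI}}
\newcommand{\supp}{\operatorname{supp}}

\title{Counting the deterministic policies needed for the worst case reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many deterministic policies an agent must store so that their composition does nearly as well, under the worst-case reward, as an agent that knows every policy. Rewards are linear in $d$ one-hot features, with weights in the Euclidean unit ball. Known bounds need on the order of $d$ policies to guarantee a constant factor. We show that a number depending only on the discount factor $\gamma$ is enough, and we find it exactly: with $n$ policies, the supremum over all MDPs of the ratio between the two worst-case values is
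\[
\sqrt{1+\frac{\gamma^2}{n(1-\gamma)^2}}.
\]
The formula is the same for set-max policies and for generalized policy improvement. We give a polynomial-time algorithm that adds one policy at a time and meets the bound at every $n$, whereas worst-case policy iteration can need $\Omega(d)$ policies. We also prove that, as an approximation ratio for the best set-max policy on $n$ policies, the bound cannot be improved by any power of $1-\gamma$ unless $\mathrm{P}=\mathrm{NP}$. Finally, we use loop-erased random walks to show that for the $\ell_q$ ball, $2\le q<\infty$, the number of policies needed for a constant factor grows as $(1-\gamma)^{-q}$.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that does not yet know its task can prepare by learning several policies, and then combine them when the reward is revealed. \citet{zahavy2021a} proposed to judge such a set of policies by its value under the worst reward in a Euclidean ball. They studied two compositions. The \emph{set-max policy} (SMP) follows the best stored policy, and \emph{generalized policy improvement} \citep[GPI]{barreto2017} acts greedily on the stored action values. For $d$ one-hot features, they showed that no SMP has a worst-case value above $-1/\sqrt d$, and they gave an example in which $d$ policies reach it. In a tabular problem $d$ is the number of states, and storing that many policies is rarely an option. This leads to our question: how much does the agent lose if it may keep only $n$ policies?

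The question concerns deterministic policies, the kind returned by standard planners. If stochastic policies may be stored, a single one already has the optimal worst-case value \citep{zahavy2021b}. There are then two things to determine: $(i)$ how good the best set of $n$ deterministic policies is, and $(ii)$ how good a set can be found efficiently. Since the optimal value can be as close to zero as $-1/\sqrt d$, we measure both by ratios.

We assume that the Markov decision process (MDP) is finite and discounted, and that the features are one-hot functions of the state. This covers tabular representations and state aggregation. Our main result answers $(i)$ exactly: the worst ratio is $\sqrt{1+\gamma^2/(n(1-\gamma)^2)}$, for both SMP and GPI (Theorem~\ref{thm:exact}). For example, when $\gamma=0.9$, some set of $27$ policies is within a factor of two of the optimum in every MDP, however large, and $26$ policies do not always suffice. For $(ii)$, we reach this ratio in polynomial time (Theorem~\ref{thm:alg}) and prove a nearly matching hardness result (Theorem~\ref{thm:hard}).

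\noindent{\bf Related Work.} The closest work is that of \citet{zahavy2021b}. They identified the worst-case policy iteration of \citet{zahavy2021a} with a fully corrective Frank--Wolfe method that minimizes the norm of the successor features. This gives linear convergence, with constants that depend on the MDP. They also mention restricting the set to deterministic policies, but do not quantify the effect. \citet{alegre2022} pursue the more demanding goal of a set that is optimal for every reward.

Our problem is an instance of min-max-min robust optimization, where $d$ solutions always attain the optimum \citep{buchheim2017}. \citet{kurtz2021} gives approximation guarantees for binary problems when the number of solutions is close to $d$ or is a fraction of $d$. Exact decompositions of stochastic policies also use a number of deterministic policies that grows with the dimension \citep{feinberg2012,dufour2025}. Approximate decompositions, by Maurey's sampling argument \citep{pisier1981} or by Frank--Wolfe steps \citep{hazan2019}, control an additive error. In our setting Maurey's argument gives the ratio $\sqrt{1+(d-1)/n}$, and order $d$ points are needed for a constant ratio when the polytope is a simplex. We replace $d-1$ by $\gamma^2/(1-\gamma)^2$, which requires using the flow equations of the MDP. A related comparison, between confluent and splittable flows under maximum congestion, has a gap that grows logarithmically with the network \citep{chen2007}.

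Several of our tools are borrowed. The rounding step follows the scheme of pipage rounding \citep{ageev2004} and of edge-concave minimization \citep{tardella2004}. Its penalty on randomization has appeared in MDP formulations of the Hamiltonian cycle problem \citep{chen1992}. The outer loop is a form of herding \citep{welling2009}. Section~\ref{sec:lq} uses a determinant identity from stochastic games \citep{attia2019} and the sampler of \citet{wilson1996}. The new ingredients are the curvature bound in Lemma~\ref{lem:round}, the moment bound in Theorem~\ref{thm:lq}, and the lower-bound constructions.

\section{Preliminaries}

An MDP has a finite state set $S$, finite action sets $A(s)$, transition probabilities $P(s'|s,a)$, an initial distribution $D$ and a discount factor $\gamma\in(0,1)$. We write
\[
H=\frac1{1-\gamma},\qquad \beta=\frac{\gamma}{1-\gamma}.
\]
Every state $s$ has a class $c(s)\in\{1,\dots,d\}$, and its feature vector $\phi(s)\in\R^d$ is the indicator of that class. The MDP is \emph{tabular} if each state has its own class. A task $w\in\R^d$ gives reward $w\cdot\phi(s)$ in state $s$. Tasks range over the unit $\ell_q$ ball $B_q$, and $p$ denotes the dual exponent, $1/p+1/q=1$. Unless stated otherwise, $p=q=2$ and $\|\cdot\|$ is the Euclidean norm.

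All policies are stationary. The occupancy measure, state occupancy and \emph{successor features} (SFs) of a policy $\pi$ are
\[
x^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\quad
\mu^\pi(s)=\sum_a x^\pi(s,a),\quad
\psi^\pi=\sum_s\mu^\pi(s)\phi(s).
\]
The value of $\pi$ is $v^\pi_w=w\cdot\psi^\pi$. Its action values $Q^\pi_w$ carry the same factor $1-\gamma$. For any real vector $x$ indexed by state-action pairs, put $\psi(x)=\sum_{s,a}x(s,a)\phi(s)$.

The occupancy measures form the polytope $X$ of vectors $x\ge0$ that satisfy
\begin{equation}\label{eq:flow}
\sum_a x(s,a)=(1-\gamma)D(s)+\gamma\sum_{s',a'}x(s',a')P(s|s',a')\qquad\text{for all }s.
\end{equation}
Each $x\in X$ is generated by any policy that plays proportionally to $x(s,\cdot)$ wherever this vector is nonzero \citep{puterman1994}. Merging states into classes can only increase an $\ell_p$ norm, so
\begin{equation}\label{eq:merge}
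\|\mu^\pi\|_p\le\|\psi^\pi\|_p .
\end{equation}

\section{Composing a small set of deterministic policies}

We first recall the two compositions.

\begin{definition}[SMP and GPI]
Let $\Pi^n=\{\pi^1,\dots,\pi^n\}$, with repetitions allowed, and let $\psi^i$ be the SFs of $\pi^i$. On task $w$, the SMP follows a policy $\pi^i$ that maximizes $w\cdot\psi^i$. The GPI policy takes in state $s$ an action that maximizes $\max_iQ^{\pi^i}_w(s,a)$, with ties broken by any fixed rule. Their values are denoted by $v^{\SMP}_{\Pi^n,w}$ and $v^{\GPI}_{\Pi^n,w}$.
\end{definition}

Worst-case values are negative, so it is convenient to change their sign.

\begin{definition}[Worst-case loss]
\[
L^{\SMP}(\Pi^n)=-\min_{w\in B_q}v^{\SMP}_{\Pi^n,w},\qquad
L^{\GPI}(\Pi^n)=-\inf_{w\in B_q}v^{\GPI}_{\Pi^n,w},\qquad
L^*=-\min_{w\in B_q}\max_\pi v^\pi_w .
\]
\end{definition}

Thus $L^*$ is the loss of an agent that solves every task optimally. The next lemma collects known facts \citep{barreto2017,buchheim2017,zahavy2021b}. Its proof, like those of the later statements, is in Appendix~\ref{app:proofs}.

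\begin{lemma}\label{lem:dual}
We have $L^{\SMP}(\Pi^n)=\min\{\|\psi\|_p:\psi\in\operatorname{conv}(\psi^1,\dots,\psi^n)\}$ and $L^*=\min_{x\in X}\|\psi(x)\|_p>0$. Moreover, $L^*\le L^{\GPI}(\Pi^n)\le L^{\SMP}(\Pi^n)$.
\end{lemma}

An upper bound on $L^{\SMP}$ also applies to every \emph{set improving policy} in the sense of \citet{zahavy2021a}, that is, to every composition that is never worse than a stored policy.

\noindent{\bf Problem formulation.} We want to determine the price of keeping only $n$ policies,
\begin{equation}\label{eq:price}
\rho^{\SMP}_q(n,\gamma)=\sup_M\ \min_{\Pi^n\text{ deterministic}}\ \frac{L^{\SMP}(\Pi^n)}{L^*},
\end{equation}
and the analogous quantity $\rho^{\GPI}_q(n,\gamma)$. The supremum is over all MDPs $M$ with discount factor $\gamma$ and any numbers of states, actions and classes. It is not clear in advance that it is finite.

\section{An iterative method to round the most robust policy}

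We start from a minimizer $x^*$ of $\|\psi(x)\|$ over $X$ and turn it into deterministic policies. Removing randomization tends to concentrate the occupancy measure, which increases the loss. We charge this increase to the following quantity.

\begin{definition}[Randomization penalty]
For a real vector $x$, let $C(x)=\sum_s\sum_{a\ne a'}x(s,a)x(s,a')$, where the inner sum is over ordered pairs.
\end{definition}

For $x\in X$, this is the probability that two independent draws from $x$ have the same state and different actions. It vanishes exactly when $x$ is generated by a deterministic policy. By \eqref{eq:merge},
\begin{equation}\label{eq:C}
C(x)\le\|\psi(x)\|^2\qquad\text{for all }x\in X.
\end{equation}
Given a target $u\in\R^d$, define the potential
\[
F_u(x)=\|\psi(x)-u\|^2+\beta^2C(x).
\]
The procedure $\textsc{Round}(x,u)$ repeats the following steps while $C(x)>0$, and then returns $x$.
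\begin{enumerate}
\item Pick a state $s^\circ$ and actions $a\neq a'$ with $x(s^\circ,a)>0$ and $x(s^\circ,a')>0$.
\item Pick a deterministic policy $\pi$ with $\pi(s^\circ)=a$ and with $x(s,\pi(s))>0$ whenever $x(s,\cdot)\ne0$. Let $\pi'$ agree with $\pi$ except that $\pi'(s^\circ)=a'$.
\item Let $y$ and $y'$ be the occupancy measures of $\pi$ and $\pi'$ \emph{started from $s^\circ$}, and put $z=y-y'$.
\item Replace $x$ by an endpoint of the segment $X\cap(x+\R z)$ with the smaller value of $F_u$.
\end{enumerate}
The direction $z$ involves two actions at $s^\circ$ and at most one at every other state. The penalty therefore has negative curvature along $z$, and the weight $\beta^2$ is enough to cancel the positive curvature of the squared distance.

\begin{lemma}[Rounding]\label{lem:round}
For every $x\in X$ and $u\in\R^d$, $\textsc{Round}(x,u)$ stops after at most $|\supp x|$ steps. It returns the occupancy measure $x'$ of a deterministic policy, with $\supp x'\subseteq\supp x$ and
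\[
\|\psi(x')-u\|^2\le\|\psi(x)-u\|^2+\beta^2C(x).
\]
\end{lemma}

Algorithm~\ref{alg} rounds $x^*$ repeatedly, choosing each target to compensate for the errors made so far.

\begin{algorithm}[h]
\caption{Iterated policy rounding}\label{alg}
\begin{algorithmic}
\STATE $x^*\leftarrow$ a minimizer of $\|\psi(x)\|^2$ over $X$; \ $\psi^*\leftarrow\psi(x^*)$; \ $e_0\leftarrow0$
\FOR{$t=1,\dots,n$}
\STATE $x^t\leftarrow\textsc{Round}(x^*,\psi^*-e_{t-1})$
\STATE $\pi^t\leftarrow$ a deterministic policy that generates $x^t$
\STATE $e_t\leftarrow e_{t-1}+\psi(x^t)-\psi^*$
\ENDFOR
\STATE \textbf{return} $\Pi^n=\{\pi^1,\dots,\pi^n\}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

The iterations do not depend on $n$, so the following guarantee holds for all the nested sets $\Pi^1\subseteq\Pi^2\subseteq\cdots$ of a single run.

\begin{theorem}[Dimension-free guarantee]\label{thm:alg}
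For every $n\ge1$, Algorithm~\ref{alg} returns a set with
\[
L^{\SMP}(\Pi^n)^2\le(L^*)^2+\frac{\beta^2}{n}C(x^*)\le\Big(1+\frac{\beta^2}{n}\Big)(L^*)^2 .
\]
For rational data, its running time is polynomial in $n$ and in the encoding length of the MDP.
\end{theorem}

The proof applies unchanged to nonnegative state features of unit Euclidean norm. It does need some assumption of this kind. Suppose that the initial state has features $(1/d,\dots,1/d)$ and chooses among $d$ absorbing states with distinct one-hot features. Then $L^*=1/\sqrt d$, while the SMP on any $n$ deterministic policies has loss at least $\gamma/\sqrt n$.

GPI can produce behavior that no stored policy exhibits, so one might expect it to need fewer policies. In the worst case it does not.

\begin{lemma}[Impossibility result]\label{lem:lower}
For all $q\in(1,\infty)$, $n\ge1$ and $\gamma\in(0,1)$,
\[
\rho_q^{\GPI}(n,\gamma)\ge\Big(1+\frac{\beta^p}{n^{p-1}}\Big)^{1/p}.
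\]
This holds even if the supremum is restricted to tabular MDPs with deterministic transitions.
\end{lemma}

Combining Lemma~\ref{lem:dual}, Theorem~\ref{thm:alg} and Lemma~\ref{lem:lower} gives our main result.

\begin{theorem}[Exact price]\label{thm:exact}
For all $n\ge1$ and $\gamma\in(0,1)$,
\[
\rho_2^{\SMP}(n,\gamma)=\rho_2^{\GPI}(n,\gamma)=\sqrt{1+\frac{\gamma^2}{n(1-\gamma)^2}}.
\]
Hence, for $r>1$ and either composition, the least number of deterministic policies that achieves loss at most $rL^*$ in every MDP is $\lceil\beta^2/(r^2-1)\rceil$.
\end{theorem}

We next compare with the worst-case policy iteration of \citet{zahavy2021a}. That method starts with an optimal policy for a standard Gaussian task. It then repeatedly adds an optimal policy for the worst task of the current SMP, and stops when this policy does no better on that task than the stored ones. It has no guarantee that is independent of $d$.

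\begin{proposition}[Best responses can be wasteful]\label{prop:wcpi}
For every $\gamma\in(0,1)$ and $N\ge2$, there is a tabular MDP with $d=2N+1$ in which a single deterministic policy has SMP loss at most $\sqrt{2/N}$. Yet, almost surely, the first $t\le N$ policies found by worst-case policy iteration have SMP loss at least $\gamma/\sqrt{t+1}$.
\end{proposition}

Finally, no set has loss below $L^*$, so Algorithm~\ref{alg} approximates the \emph{best set of $n$ deterministic policies} within a factor $\sqrt{1+\beta^2/n}\le1+H/\sqrt n$. Theorem~\ref{thm:exact} leaves open whether another algorithm could do much better against this weaker benchmark. The next result rules that out, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Hardness of approximation]\label{thm:hard}
Fix $\varepsilon\in(0,1/2)$. Given a tabular MDP, with $\gamma$ part of the input, it is NP-hard to distinguish between the following cases:
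\begin{enumerate}
\item[(a)] some deterministic policy $\pi$ has $L^{\SMP}(\{\pi\})\le H^{-1+\varepsilon}$;
\item[(b)] for every $n$, every set of $n$ deterministic policies has $L^{\SMP}(\Pi^n)\ge H^{-\varepsilon}/\sqrt n$.
\end{enumerate}
\end{theorem}

The gap is $H^{1-2\varepsilon}/\sqrt n$ for all $n$ at once, and the SMP loss of a given set can be evaluated by convex quadratic programming. So the term $H/\sqrt n$ in the approximation ratio cannot be replaced by $H^{1-\delta}/\sqrt n$ for any $\delta>0$.

\section{Other reward sets}\label{sec:lq}

\citet{zahavy2021a} observed that the problem degenerates on $B_\infty$, where the all-$(-1)$ task is the worst one for every set. We now treat the balls between $B_2$ and $B_\infty$. The loss is no longer quadratic, and we replace the rounding procedure by sampling.

Let $\sigma$ be a stochastic policy. Drawing one action per state independently from $\sigma$ does not preserve the SFs in expectation, because the agent repeats that action whenever it returns to the state. A determinant corrects this bias. Writing $P^\pi$ for the transition matrix of $\pi$, define a distribution on deterministic policies by
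\begin{equation}\label{eq:nu}
\nu(\pi)=\frac{\det(I-\gamma P^\pi)}{\det(I-\gamma P^\sigma)}\prod_{s\in S}\sigma(\pi(s)|s).
\end{equation}
That $\nu$ is a probability distribution with $\E_\nu\psi^\pi=\psi^\sigma$ follows from \citet[Lemma~3.2]{attia2019}. We bound its fluctuations.

\begin{theorem}[Sampling bound]\label{thm:lq}
Let $q\in[2,\infty)$ and let $\sigma$ be any policy. If $\pi^1,\dots,\pi^n$ are drawn independently from $\nu$, then
\[
\E\,\Big\|\frac1n\sum_{i=1}^n\psi^i\Big\|_p^p\le\Big(1+\frac{\beta^p}{\gamma\,n^{p-1}}\Big)\|\psi^\sigma\|_p^p .
\]
Consequently,
\[
1+\frac{\beta^p}{n^{p-1}}\le\rho_q^{\GPI}(n,\gamma)^p\le\rho_q^{\SMP}(n,\gamma)^p\le1+\frac{\beta^p}{\gamma\,n^{p-1}} .
\]
\end{theorem}

For $\gamma\ge1/2$ and $\varepsilon\in(0,1]$, the number of policies needed for a factor $1+\varepsilon$ is therefore $\Theta(H^q/\varepsilon^{q-1})$, with constants that depend only on $q$.

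Given $\sigma$, sampling from $\nu$ needs only a simulator. Add a root state, and from each state $s$ draw arcs labeled by the actions $a$: one to each $s'$ with weight $\gamma\sigma(a|s)P(s'|s,a)$, and one to the root with weight $(1-\gamma)\sigma(a|s)$. The algorithm of \citet{wilson1996} returns a spanning tree directed to the root, with probability proportional to the product of its weights. By the matrix-tree theorem, the trees whose labels spell $\pi$ have total weight $\det(I-\gamma P^\pi)\prod_s\sigma(\pi(s)|s)$. Hence the labels have law $\nu$. The algorithm uses at most $|S|$ random walks, each of expected length at most $H$.

\section{Conclusion}

With one-hot features, the number of deterministic policies needed for a given worst-case ratio is bounded in terms of the horizon alone. For the Euclidean ball we found this number exactly, showed that GPI does not reduce it, and gave an efficient algorithm whose approximation ratio is nearly the best possible. For $2<q<\infty$ we found its order of growth. The range $1\le q<2$ remains open, and Appendix~\ref{app:l1} shows that the formula must change at $q=1$.

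\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
For a compact convex set $K\subset\R^d$, the minimax theorem gives
\[
\min_{w\in B_q}\max_{\psi\in K}w\cdot\psi=\max_{\psi\in K}\min_{w\in B_q}w\cdot\psi=-\min_{\psi\in K}\|\psi\|_p .
\]
Apply this to $K=\operatorname{conv}(\psi^1,\dots,\psi^n)$ and to $K=\psi(X)$. Both sets consist of probability vectors, so the minima are positive. The GPI theorem \citep{barreto2017} states that the action values of the GPI policy are at least $\max_iQ_w^{\pi^i}(s,a)$ for all $s,a$. Hence $v^{\SMP}_{\Pi^n,w}\le v^{\GPI}_{\Pi^n,w}\le\max_\pi v^\pi_w$ for every $w$, which gives the inequalities.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:round}]
Consider one step of the procedure.

\textbf{The segment.} If $x(s,b)>0$ and $P(s'|s,b)>0$, then $x(s',\cdot)\neq0$ by \eqref{eq:flow}. By induction on time, $\pi$ and $\pi'$ started from $s^\circ$ use only state-action pairs in $\supp x$. Thus $\supp z\subseteq\supp x$.

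Both $y$ and $y'$ satisfy \eqref{eq:flow} with $D$ replaced by the point mass at $s^\circ$. Therefore $x+tz$ satisfies the original equations \eqref{eq:flow} for every real $t$. Since $\pi$ never plays $a'$ at $s^\circ$ and $\pi'$ never plays $a$ there, the visit at time zero gives
\begin{equation}\label{eq:z}
z(s^\circ,a)=y(s^\circ,a)\ge1-\gamma,\qquad z(s^\circ,a')=-y'(s^\circ,a')\le-(1-\gamma).
\end{equation}
It follows that $\{t:x+tz\in X\}$ is a compact interval with $0$ in its interior. At each endpoint the support is strictly smaller than $\supp x$.

\textbf{The curvature.} The function $t\mapsto F_u(x+tz)$ is a polynomial of degree at most two, and the coefficient of $t^2$ is $\|\psi(z)\|^2+\beta^2C(z)$. Separating time zero from the later times, we can write
\[
\psi(y)=(1-\gamma)\phi(s^\circ)+\gamma\xi,\qquad\psi(y')=(1-\gamma)\phi(s^\circ)+\gamma\xi',
\]
where $\xi$ and $\xi'$ are convex combinations of feature vectors. They are nonnegative and have norm at most one, so
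\[
\|\psi(z)\|^2=\gamma^2\|\xi-\xi'\|^2\le2\gamma^2 .
\]
At a state $s\ne s^\circ$, the vector $z(s,\cdot)$ is supported on the single action $\pi(s)$, and so contributes nothing to $C(z)$. By \eqref{eq:z},
\[
C(z)=2z(s^\circ,a)z(s^\circ,a')\le-2(1-\gamma)^2 .
\]
The coefficient of $t^2$ is thus at most $2\gamma^2-2\beta^2(1-\gamma)^2=0$. So $F_u$ is concave on the segment, and moving to the better endpoint does not increase it.

Every step shrinks the support, so the procedure ends within $|\supp x|$ steps at some $x'\in X$ with $C(x')=0$. This $x'$ is generated by a deterministic policy, and $\|\psi(x')-u\|^2=F_u(x')\le F_u(x)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:alg}]
With $u=\psi^*-e_{t-1}$ we have $\psi(x^t)-u=e_t$ and $\psi^*-u=e_{t-1}$. Lemma~\ref{lem:round} gives $\|e_t\|^2\le\|e_{t-1}\|^2+\beta^2C(x^*)$, and so $\|e_n\|^2\le n\beta^2C(x^*)$.

Since $\supp x^t\subseteq\supp x^*$, the point $x^*+\lambda(x^t-x^*)$ lies in $X$ for all small $\lambda$ of either sign. The optimality of $x^*$ then forces $\psi^*\cdot(\psi(x^t)-\psi^*)=0$. Summing over $t$ gives $\psi^*\cdot e_n=0$. The average of $\psi^1,\dots,\psi^n$ is $\psi^*+e_n/n$, so by Lemma~\ref{lem:dual},
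\[
L^{\SMP}(\Pi^n)^2\le\|\psi^*\|^2+\frac{\|e_n\|^2}{n^2}\le(L^*)^2+\frac{\beta^2}{n}C(x^*).
\]
The second inequality of the theorem follows from \eqref{eq:C}.

For the running time, a rational minimizer of a convex quadratic function over a rational polytope can be computed in polynomial time \citep{kozlov1980}. This gives $x^*$. Each direction $z$ comes from two linear systems built from the MDP data, so its encoding length has a polynomial bound that does not depend on $x$. A step applies the linear map $x\mapsto x-x(i)z/z(i)$, where $i$ is a coordinate that becomes zero. A product of polynomially many such matrices has polynomial encoding length, and hence so do all the iterates. Finally, $e_t$ is a sum of $t$ vectors of polynomial encoding length.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lower}]
Fix integers $K\ge1$ and $N\ge n$. The MDP is tabular and consists of $K$ blocks and one absorbing \emph{trap}. Each block has $N$ \emph{entries}, one \emph{hub} and $N$ absorbing \emph{leaves}. The initial state is uniform on the $KN$ entries. From an entry the agent moves either to the hub of its block or to the trap. From a hub it moves to any leaf of that block.

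\textbf{The optimal loss.} Consider the policy that goes to the hub and then to a uniformly random leaf. Its occupancy is $(1-\gamma)/(KN)$ at each entry, $\gamma(1-\gamma)/K$ at each hub and $\gamma^2/(KN)$ at each leaf. Hence
\[
(L^*)^p\le\gamma^p(1-\gamma)^pK^{1-p}+\big((1-\gamma)^p+\gamma^{2p}\big)(KN)^{1-p},
\]
and $\limsup_{N\to\infty}L^*\le\gamma(1-\gamma)K^{-1/q}$.

\textbf{The loss of GPI.} Let
\[
\theta=\big((1-\gamma)^p+\gamma^pn^{1-p}\big)^{1/p}\le1
\]
be the $\ell_p$ norm of the probability vector $(1-\gamma,\gamma/n,\dots,\gamma/n)\in\R^{n+1}$. By the equality case of H\"older's inequality, there are $\alpha_1,\alpha_2\ge0$ with
\[
\alpha_1^q+n\alpha_2^q=1,\qquad(1-\gamma)\alpha_1+\gamma\alpha_2=\theta .
\]
Take any $n$ deterministic policies. In each block, mark $n$ leaves, including all those that the policies choose at the hub. Let $0<\theta'<\theta$. Define $w$ to be $-\alpha_1$ on the hubs, $-\alpha_2$ on the marked leaves, $-\theta'$ on the trap and $0$ elsewhere. Then $\|w\|_q^q\le K+1$.

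At every entry and for every stored policy, moving to the hub has action value $-\gamma\theta$, and moving to the trap has the strictly larger action value $-\gamma\theta'$. So GPI always enters the trap, and it also does so on the task $(K+1)^{-1/q}w\in B_q$. Letting $\theta'\uparrow\theta$, we get $L^{\GPI}(\Pi^n)\ge\gamma\theta(K+1)^{-1/q}$.

Letting first $N$ and then $K$ tend to infinity gives $\rho^{\GPI}_q(n,\gamma)\ge\theta/(1-\gamma)=(1+\beta^pn^{1-p})^{1/p}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:lower}, Lemma~\ref{lem:dual} and Theorem~\ref{thm:alg} give, in this order,
\[
\sqrt{1+\beta^2/n}\le\rho_2^{\GPI}(n,\gamma)\le\rho_2^{\SMP}(n,\gamma)\le\sqrt{1+\beta^2/n}.
\]
This value is at most $r$ exactly when $n\ge\beta^2/(r^2-1)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:wcpi}]
There are $N$ equally likely initial states and $N+1$ absorbing states $\ell_0,\dots,\ell_N$. In any initial state, action $k\in\{1,\dots,N\}$ leads to $\ell_0$ with probability $\delta_k=k/N^2$, and to $\ell_k$ otherwise. The policy that plays action $k$ in the $k$-th initial state satisfies
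\[
\|\psi\|^2\le\frac{(1-\gamma)^2}{N}+\frac{\gamma^2}{N}+\frac{\gamma^2}{N^2}\le\frac2N .
\]

Call a policy \emph{constant} if it plays the same action in all initial states. On task $w$, the optimal actions in every initial state are the maximizers of $(1-\delta_k)w(\ell_k)+\delta_kw(\ell_0)$. For a Gaussian $w$ the maximizer is almost surely unique, so the first policy is constant.

Suppose that the first $t<N$ policies are constant, and let $J$ be the set of their actions. Let $\xi$ be the point of least norm in the convex hull of their SFs. A worst task $w$ satisfies $w\cdot\xi\le\max_iw\cdot\psi^i=-\|\xi\|$, so $w=-\xi/\|\xi\|$. In particular, $w(\ell_0)<0$, and $w(\ell_k)=0$ for every action $k\notin J$. If some action in $J$ is optimal for $w$, the method stops. Otherwise the smallest action outside $J$ is the unique optimal one, and the next policy is again constant.

Thus every convex combination of the first $t\le N$ SFs puts mass $\gamma$ on at most $t+1$ absorbing states. By the Cauchy--Schwarz inequality its norm is at least $\gamma/\sqrt{t+1}$.
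\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hard}]
It is NP-complete to decide whether a directed graph $G$ has a simple directed cycle through two given vertices $g_0\ne g_1$ \citep{fortune1980}. We call these vertices \emph{gates}. Let $G$ have $m$ vertices, and add a self-loop at each of them, which does not change the answer. Let $j$ be the least positive even integer with $2^{\varepsilon j/2}\ge5j^2m$. For fixed $\varepsilon$ we have $j=O(\log m)$. Set $H=2^{j/2}$ and $\lambda=1/(4j)$.

Take a complete binary tree of depth $j$. Put a copy of $G$ at every internal node and an absorbing state at every leaf. The actions at a vertex of a copy are its outgoing edges, and the agent follows the chosen edge, with one exception. At $g_0$ it jumps instead, with probability $\lambda$, to the left child of the current tree node, and at $g_1$ it likewise jumps to the right child. A copy is always entered at $g_0$, and the agent starts at $g_0$ in the root copy. This MDP has size polynomial in $m$.

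\textbf{The cycle exists.} Let $\pi$ follow the cycle in every copy. It leaves a copy to the left with probability $\lambda/(1-(1-\lambda)^2)=1/(2-\lambda)$, and to the right with a smaller probability. Each leaf is therefore reached with probability at most
\[
(2-\lambda)^{-j}\le\frac{2^{-j}}{1-j\lambda/2}\le\frac2{H^2}.
\]
So the leaves contribute at most $2/H^2$ to $\|\mu^\pi\|^2$. A lap of the cycle takes at most $m$ steps and includes a jump with probability at least $\lambda$. The expected time before reaching a leaf is thus at most $jm/\lambda=4j^2m$, and the other states have total occupancy at most $4j^2m/H$. Hence
\[
\|\psi^\pi\|\le\frac{4j^2m+\sqrt2}{H}\le\frac{5j^2m}{H}\le H^{-1+\varepsilon},
\]
which is case (a).

\textbf{The cycle does not exist.} Fix a deterministic policy. In any copy, following its edges from $g_0$ without jumps gives a path that runs into a simple cycle. This cycle contains at most one gate. If it contains one, call the corresponding child \emph{preferred}. A gate outside the cycle is visited at most once, so the agent jumps from the copy to a non-preferred child with probability at most $2\lambda$.

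Starting at the root and following preferred children for as long as they exist, we meet at most $j$ copies and at most one leaf. These contain at most $jm+1\le2jm$ states. The agent stays among these states forever with probability at least $1-2\lambda j=1/2$, so their total occupancy is at least $1/2$.

Any convex combination of the SFs of $n$ deterministic policies therefore has mass at least $1/2$ on a set of at most $2njm$ states. Its norm is at least $1/\sqrt{8njm}$. Since $\sqrt{8jm}\le5j^2m\le H^\varepsilon$, this is case (b).
\end{proof}

The proof of Theorem~\ref{thm:lq} needs two auxiliary lemmas. Fix $\sigma$. For $U\subseteq S$ and a policy $\tau$, let $P^\tau_{UU}$ be the restriction of $P^\tau$ to $U\times U$, and put
\[
Z_U(\tau)=\det(I-\gamma P^\tau_{UU}),\qquad Z_\emptyset(\tau)=1.
\]
This is positive because $\gamma P^\tau_{UU}$ has spectral radius below one. For an assignment $\pi$ of actions to the states of $U$, put
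\[
\sigma_U(\pi)=\prod_{s\in U}\sigma(\pi(s)|s),\qquad\nu_U(\pi)=\frac{\sigma_U(\pi)Z_U(\pi)}{Z_U(\sigma)}.
\]
Thus $\nu_S$ is the distribution $\nu$ in \eqref{eq:nu}. The first lemma is the argument of \citet{attia2019}, applied to a stopped process.

\begin{lemma}[Stopped values are unbiased]\label{lem:unbiased}
Let $V\subseteq S$ and $U=S\setminus V$, and let $T_V$ be the first time $t\ge0$ with $s_t\in V$. For functions $g:U\to\R$ and $b:V\to\R$, define
\[
B(\tau)=\E^\tau\Big[\sum_{t<T_V}\gamma^tg(s_t)+\gamma^{T_V}b(s_{T_V})\Big],
\]
where the last term is zero if $T_V=\infty$. Then $B(\tau)$ depends only on the actions of $\tau$ on $U$, $\nu_U$ is a probability distribution, and $\E_{\pi\sim\nu_U}B(\pi)=B(\sigma)$.
\end{lemma}

\begin{proof}
We have $B(\tau)=\sum_{s\in V}D(s)b(s)+\sum_{s\in U}D(s)h(s)$, where $h$ solves $(I-\gamma P^\tau_{UU})h=g+\gamma P^\tau_{UV}b$. By Cramer's rule, both $Z_U(\tau)$ and $Z_U(\tau)h(s)$ are determinants whose row $s'$ is an affine function of $\tau(\cdot|s')$ alone. Expanding one row at a time gives
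\[
Z_U(\sigma)=\sum_\pi\sigma_U(\pi)Z_U(\pi),\qquad Z_U(\sigma)B(\sigma)=\sum_\pi\sigma_U(\pi)Z_U(\pi)B(\pi).
\]
Divide both identities by $Z_U(\sigma)$.
\end{proof}

Next, run a policy $\tau$ from $D$ until an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$, and erase the loops of $(s_0,\dots,s_T)$ in the order in which they appear. The result is a self-avoiding path $\eta=(\eta_0,\dots,\eta_k)$, which we also regard as a set of states. Denote its law by $m^\tau$. Its endpoint is $s_T$, so the class of its endpoint, written $c(\eta)$, has law $\psi^\tau$.

\begin{lemma}[Conditioning on a path]\label{lem:path}
Draw $\pi\sim\nu$ and then $\eta\sim m^\pi$. Then $\eta$ has law $m^\sigma$. Given $\eta$, the restriction of $\pi$ to $S\setminus\eta$ has law $\nu_{S\setminus\eta}$.
\end{lemma}

\begin{proof}
We use the standard formula for a loop-erased walk \citep[Chapter~9]{lawler2010}:
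\begin{equation}\label{eq:lerw}
m^\tau(\eta)=W^\tau(\eta)\,\frac{Z_{S\setminus\eta}(\tau)}{Z_S(\tau)},\qquad
W^\tau(\eta)=(1-\gamma)D(\eta_0)\prod_{i<k}\gamma P^\tau(\eta_i,\eta_{i+1}).
\end{equation}
To verify it, let $U_i=S\setminus\{\eta_0,\dots,\eta_{i-1}\}$. A trajectory with loop erasure $\eta$ is obtained, in a unique way, by inserting at each $\eta_i$ a closed walk inside $U_i$. With weight $\gamma P^\tau$ per step, these closed walks have total weight $(I-\gamma P^\tau_{U_iU_i})^{-1}(\eta_i,\eta_i)=Z_{U_{i+1}}(\tau)/Z_{U_i}(\tau)$. The product over $i=0,\dots,k$ telescopes to give \eqref{eq:lerw}.

With $U=S\setminus\eta$, the joint law is now
\[
\nu(\pi)m^\pi(\eta)=\frac{\big[\sigma_\eta(\pi)W^\pi(\eta)\big]\,\big[\sigma_U(\pi)Z_U(\pi)\big]}{Z_S(\sigma)}.
\]
The first bracket depends only on the actions on $\eta$. Since the states of $\eta$ are distinct, its sum over these actions is $W^\sigma(\eta)$. The second bracket depends only on the actions on $U$, and its sum over them is $Z_U(\sigma)$. Both claims follow.
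\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lq}]
Write $\psi=\psi^\sigma$, $\mu=\mu^\sigma$ and $\bar\psi=\frac1n\sum_i\psi^i$. Given the policies, draw $\eta\sim m^{\pi^1}$. By symmetry among the policies,
\begin{equation}\label{eq:bias}
\E\|\bar\psi\|_p^p=\E\sum_{l=1}^d\psi^1_l\,\bar\psi_l^{\,p-1}=\E\big[\bar\psi_{c(\eta)}^{\,p-1}\big].
\end{equation}

Condition on $\eta$ and let $l=c(\eta)$. The policies $\pi^2,\dots,\pi^n$ are independent of $\eta$, and Lemma~\ref{lem:unbiased} with $V=\emptyset$ gives $\E[\psi^i_l\mid\eta]=\psi_l$ for $i\ge2$. For $\pi^1$, take $V=\eta$ and
\[
g(s)=(1-\gamma)\phi_l(s),\qquad b(s)=(1-\gamma)\phi_l(s)+\gamma .
\]
The times after $T_V$ have total weight $(1-\gamma)\sum_{t>T_V}\gamma^t=\gamma^{T_V+1}$, so $\psi^1_l\le B(\pi^1)$. By Lemmas~\ref{lem:path} and~\ref{lem:unbiased},
\[
\E[\psi^1_l\mid\eta]\le B(\sigma)\le\psi_l+\gamma\,\E^\sigma[\gamma^{T_V}]\le\psi_l+\beta\sum_{s\in\eta}\mu(s).
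\]
The last step uses $\gamma^{T_V}\le\sum_t\gamma^t\mathbf 1\{s_t\in V\}$. We conclude that
\[
\E[\bar\psi_{c(\eta)}\mid\eta]\le\psi_{c(\eta)}+\frac\beta n\sum_{s\in\eta}\mu(s).
\]

Since $1<p\le2$, the function $t\mapsto t^{p-1}$ is increasing, concave and subadditive on $[0,\infty)$. Applying Jensen's inequality given $\eta$ in \eqref{eq:bias}, and then subadditivity, we obtain
\[
\E\|\bar\psi\|_p^p\le\E\big[\psi_{c(\eta)}^{\,p-1}\big]+\Big(\frac\beta n\Big)^{p-1}\sum_s\mu(s)^{p-1}\Pr(s\in\eta).
\]
By Lemma~\ref{lem:path}, $\eta$ has law $m^\sigma$. The first term is therefore $\|\psi\|_p^p$. A state of $\eta$ must be visited by time $T$, so
\[
\Pr(s\in\eta)\le\sum_{t\ge0}\gamma^t\Pr\nolimits^\sigma(s_t=s)=\frac\beta\gamma\,\mu(s).
\]
The second term is thus at most $\beta^p\|\mu\|_p^p/(\gamma n^{p-1})$, and \eqref{eq:merge} gives the moment bound.

Now choose $\sigma$ with $\|\psi^\sigma\|_p=L^*$. For some realization, $\|\bar\psi\|_p^p$ is at most its expectation, and $L^{\SMP}(\Pi^n)\le\|\bar\psi\|_p$ by Lemma~\ref{lem:dual}. This proves the upper bound on $\rho_q^{\SMP}$. The other two inequalities are Lemmas~\ref{lem:lower} and~\ref{lem:dual}.
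\end{proof}

\section{The $\ell_1$ ball}\label{app:l1}

As $q\downarrow1$, the expression $(1+\beta^p/n^{p-1})^{1/p}$ tends to $\max\{1,\beta/n\}$. The true price at $q=1$ can be larger than this by a factor of order $H$.

Take a tabular MDP built on a complete binary tree with $k$ levels and $m=2^k-1$ nodes, with $D$ uniform on the nodes. The agent moves from a node to a child of its choice. From a bottom node it moves to one of $N\ge\beta$ absorbing states that belong to that node alone. Under the uniformly random policy, every node has occupancy at most $\frac{1-\gamma}{m}\sum_{t\ge0}(\gamma/2)^t\le\frac{2}{mH}$. An absorbing state has $\beta/N$ times the occupancy of its parent. So $L^*\le2/(mH)$ when $q=1$.

Under a deterministic policy, all $k$ nodes on the path from the root lead to the same absorbing state, whose occupancy is $(\gamma+\dots+\gamma^k)/m$. A convex combination of $n$ policies gives weight at least $1/n$ to one of them. Letting $k\to\infty$, we obtain
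\[
\rho_1^{\SMP}(n,\gamma)\ge\frac{\gamma}{2n(1-\gamma)^2}.
\]
We do not know whether $\rho_1^{\SMP}(n,\gamma)$ is finite for every $\gamma$.

\end{document}
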